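# The cost of small blocks: sharp limits of subagging for sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many disjoint blocks are needed to select variables by voting when the blocks are small and the base learner is arbitrary. The model is Gaussian regression with $p$ variables and bounded signal and noise variances. The design covariance is unknown, with spectrum in a known interval whose endpoints have fixed ratio $\kappa>1$. Suppose that at most $s$ coefficients are nonzero, each at least $b\asymp s^{-1/2}$ in magnitude, and that $s\to\infty$. A single block of size $N\ge Cs\log p$ recovers the support. If instead $C\log s\le N=o(s\log p/\log s)$ and $N\le p^{1/2-\epsilon}$, then the best vote with fixed thresholds needs, in the worst case,
$$
(p/N)^{(1+o(1))\log s/\log(1/q)}\ \text{ blocks},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
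$$
The best average of local estimators needs half this exponent to reach accuracy of order $b$. For $N\le p^{1/2-\epsilon}$ and $N=o(s\log p)$, no polynomial number of blocks suffices, even with signed votes or a data-dependent threshold. The lower bounds hold on designs that satisfy the irrepresentable condition.

## 1. Introduction

Data sets with many observations and many variables are often processed in pieces. The sample is cut into $d$ disjoint blocks of size $N$, a selection procedure is run on each block, and a variable is retained if it collects enough votes. The cost of each fit is governed by $N$, so one would like to make $N$ small and compensate with a large $d$.

The idea is a form of subagging (Bühlmann and Yu, 2002). Bradic (2013) developed it for variable selection with many very small blocks, using randomly weighted Lasso fits and a maximum-contrast vote. Her analysis assumes a restricted eigenvalue condition in every block. For Gaussian designs this condition is available when $N\gtrsim s\log p$ (Raskutti et al., 2010), while her simulations also include smaller blocks. We ask how far the block size can be reduced when the Lasso is replaced by the best possible base learner, and what the reduction costs.

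We work with independent observations from
$$
y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2),\tag{1}
$$
where $x\in\mathbb R^p$ is independent of $\varepsilon$ and $\Sigma$ is unknown. The target is the support $S$ of $\beta$. If all nonzero coefficients have magnitude at least $b$, then under Condition 1 below a pooled sample of order $b^{-2}\log p$ identifies $S$. We show that, in a wide range of small block sizes, voting needs
$$
d=(p/N)^{(2+o(1))\log(1/b)/\log(1/q)}\tag{2}
$$
blocks, and that this many suffice. The precise range is given in Theorem 3.

Votes over disjoint blocks have also been studied by Chen and Xie (2014), Wang et al. (2014) and Fonseca and Nadler (2023), and under coherence conditions by Amiraz et al. (2024). Averages of debiased Lasso fits attain the pooled rate when the blocks are large enough (Lee et al., 2017; Battey et al., 2018). These are guarantees for particular base learners. Communication lower bounds such as those of Braverman et al. (2016) cover all protocols, but for that reason they are polynomial, since a protocol may transmit a sufficient sample. To our knowledge, no superpolynomial lower bound, and no sharp exponent, was known for voting or averaging with an arbitrary base learner.

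The observation behind (2) is that a vote estimates only one expectation per variable, namely the probability that a single block selects it. We join the response to two candidate variables through two chains, each made of $r$ hidden sparse directions. The chains reinforce each other at one candidate and cancel at the other, and a product of two signs decides which candidate is relevant. Its coefficient has order $q^r$. To detect the product, a block must involve all $2r$ hidden directions at once, and each direction costs a factor of about $p/N$.

Several ingredients have precedents.

- The closest is the work of Kong and Valiant (2018). They approximate $\Sigma^{-1}$ by polynomials to estimate the noise variance, and prove matching lower bounds when $\beta$ may be dense. Our upper bound uses the same principle, which also appears in Robins et al. (2008), in the form of the Chebyshev iteration of Young (1953). Their lower bound concerns the pooled sample, whereas our pooled problem is easy.
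- A single hidden sparse confounder underlies the lower bound of Cai and Guo (2017).
- Tridiagonal chains with decay $q^r$ are classical (Demko et al., 1984; Nesterov, 2004). Arjevani and Shamir (2015) use them to bound rounds of communication.
- Bounding variance through a change of expectation is the approach of Derumigny and Schmidt-Hieber (2023).

The results come in three parts. The first is a finite-sample lower bound for every base learner. The second is a matching construction, which yields (2). The third identifies the block size at which polynomially many blocks stop being enough.

We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the coordinate vectors. Constants denoted by $C$ or $C_i$ depend only on $\kappa$ unless stated otherwise.

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. Section 5 gives the hard models and three lemmas. Sections 6 and 7 contain the proofs.

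## 2. Voting over Disjoint Blocks

Fix $\omega\in(0,1)$, and put
$$
\kappa=\frac{1+\omega}{1-\omega},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad \omega=\frac{2q}{1+q^2}.
$$
Throughout, $p\ge4$ and $0<b\le1$.

**Condition 1.** *The parameter $\theta=(\beta,\Sigma,\sigma)$ satisfies*
$$
\|\Sigma-I\|\le\omega,\qquad \beta^T\Sigma\beta\le1,\qquad 0<\sigma\le1,\qquad |S|\le s,\qquad |\beta_j|\ge b\ \text{ for } j\in S.
$$

Let $\Theta$ be the set of these parameters, which includes $\beta=0$. Write
$$
s_*=\min\{s,b^{-2}\},\qquad L=\frac{\log(1/b)}{\log(1/q)}.
$$

A *base learner* is any measurable, possibly randomized, map from $N$ observations to a vector $T\in\mathbb R^p$. It may depend on $s,b,\omega$ and $d$. It is applied independently to $d$ disjoint blocks, and $\bar T$ is the mean of the outputs. We consider four ways of using $\bar T$.

- **Vote.** Here $T\in\{0,1\}^p$ and $\hat S=\{j:\bar T_j\ge\tau_j\}$ with nonrandom thresholds. Success means $P_\theta(\hat S=S)\ge3/4$.
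- **Ranked vote.** The same, with one common threshold that may depend on all the data in any way.
- **Signed vote.** Here $T\in\{-1,0,1\}^p$. We ask only that $P_\theta(\bar T_j\beta_j>0)\ge3/4$ for each $j\in S$.
- **Average.** Here $T$ is unrestricted, and success means $E_\theta\|\bar T-\beta\|_\infty^2\le b^2/16$. Thresholding at $b/2$ then recovers $S$ with probability at least $3/4$.

Let $d_{\rm vote}$, $d_{\rm rank}$, $d_{\rm sign}$ and $d_{\rm ave}$ be the smallest numbers of blocks for which some procedure of each type succeeds for all $\theta\in\Theta$.

Maximum-contrast selection with a prespecified penalty is a vote. Its base learner takes a group of $m$ blocks, forms the union of the randomly weighted Lasso supports in each block, and intersects the $m$ unions. Our bounds apply to it with block size $mN$.

The base learner for the upper bound is built as follows. Choose an integer $t\le N/2$. From one half of the block take $t$ disjoint batches $(X_i,Y_i)$ of size $N_0=\lfloor N/(2t)\rfloor$. Starting from $\hat\beta^{(0)}=0$, compute
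$$
\hat\beta^{(i)}=\hat\beta^{(i-1)}+\frac{X_i^T(Y_i-X_i\hat\beta^{(i-1)})}{N_0\lambda_i},\qquad
\lambda_i=1+\omega\cos\frac{(2i-1)\pi}{2t}.\tag{3}
$$
Put $\hat\beta=\hat\beta^{(t)}$, and let $\hat\beta'$ be the same estimator computed from the other half. For averaging, the block outputs $\hat\beta$. For voting, it clips $U_j=\hat\beta_j\hat\beta'_j$ to an interval $[-R,R]$, obtaining $U_j^R$, and votes for $j$ with probability
$$
\frac12+\frac{U_j^R}{2R}.\tag{4}
$$

## 3. Theoretical Properties

### 3.1. Lower bounds for every base learner

Set
$$
\nu=\frac2{1-\omega},\qquad c_0=\frac{q(1-q)(1-\omega)}{16},\qquad C_1=8e^{\nu+1}.
$$

**Theorem 1.** *Let $r,k\ge1$ be integers such that*
$$
5rk\le s,\qquad b\le c_0\min\{q^r,(rk)^{-1/2}\},\qquad 12rk^2e^{\nu N/k}\le p,\tag{5}
$$
*and put*
$$
B=\frac1N\left(\frac{p}{C_1rNe^{\nu N/k}}\right)^r.
$$
*Then*
$$
d_{\rm vote}\ge\tfrac18(1-b^2)^{N/2}B^2,\qquad d_{\rm rank}\ge\tfrac14B,\qquad d_{\rm sign}\ge\tfrac14\sqrt B,\qquad d_{\rm ave}\ge9B.
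$$
*These bounds remain true if $\Theta$ is restricted to models with $\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S)=0$.*

**Remark 1.** The last assertion shows that the obstacle is present even when the population irrepresentable condition holds with its left side equal to zero. The obstacle is that $\Sigma$ is unknown. For known $\Sigma$, the local estimator $\Sigma^{-1}X^TY/N$ is unbiased at every block size.

**Remark 2.** The bounds for votes also cover approximate recovery in the sense of Bradic (2013). Indeed, $P(S\not\subseteq\hat S)+E|\hat S\setminus S|\le1/4$ implies $P(\hat S=S)\ge3/4$.

### 3.2. Efficiency and optimality

**Theorem 2.** *Let $t$ be an integer with $16q^t\le b\sqrt{1-\omega}$ and $2t\le N\le p$. Then*
$$
d_{\rm ave}\le\left(\frac{Ctp}{N}\right)^{t},\qquad
d_{\rm vote}\le\left(\frac{Ct^3(\log p)^3\,p}{N}\right)^{2t}.
$$
*The second bound is attained by the vote (4), with a common threshold and error probability at most $1/p$.*

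Together, the two theorems determine the exponent, including its constant.

**Theorem 3.** *Fix $\omega\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $p\to\infty$ and $b\to0$, and assume*
$$
\log L=o(\log p),\qquad 3L\le N\le p^{1/2-\epsilon},\qquad L\max\{N,\log p\}=o(s_*\log p).
$$
*Then*
$$
d_{\rm vote}=(p/N)^{(2+o(1))L},\qquad d_{\rm ave}=(p/N)^{(1+o(1))L}.
$$
*Moreover, $d_{\rm rank}\ge(p/N)^{(1-o(1))L}$ and $d_{\rm sign}\ge(p/N)^{(1/2-o(1))L}$.*

**Remark 3.** Take $b\asymp s^{-1/2}$ with $s\to\infty$ and $s\le p$. Then $2L\sim\log s/\log(1/q)$. The assumptions hold when $C\log s\le N=o(s\log p/\log s)$ and $N\le p^{1/2-\epsilon}$, which gives the formula in the abstract.

For $\kappa=4$ we have $q=1/3$. Dividing $b$ by three then multiplies the required pooled sample size by nine. To first order in the exponent, it multiplies the number of voting blocks by $(p/N)^2$.

### 3.3. Inefficiency of small blocks

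**Theorem 4.**

*(a) If $N\ge Cb^{-2}\log p$, then $d_{\rm vote}=1$.*

*(b) For every $A\ge1$ and $\epsilon\in(0,1/2)$ there are $c,C'>0$, depending only on $A,\epsilon,\omega$, with the following property. If $\min\{p,s_*\}\ge C'$ and*
$$
N\le\min\{c\,s_*\log p,\ p^{1/2-\epsilon}\},
$$
*then each of $d_{\rm vote},d_{\rm rank},d_{\rm sign},d_{\rm ave}$ exceeds $p^A$.*

Part (a) is the familiar guarantee for best subset selection (compare Wainwright, 2009), and is included for contrast. When $b\asymp s^{-1/2}$ and $s\log p\le p^{1/2-\epsilon}$, the two parts meet at $N\asymp s\log p$. Above this order one block is enough. Below it, polynomially many blocks are not.

## 4. Discussion

In the regime just described, the block size $s\log p$ behind the analysis of maximum-contrast selection is of optimal order among all votes with polynomially many blocks. Changing the weights, the penalty or the entire base learner cannot reduce it. Smaller blocks can still be used, but at the quasi-polynomial price given by Theorem 3. The scheme (4) serves to show that this price is exact, and is not proposed for practice.

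The results concern disjoint blocks processed by a common learner. They do not cover overlapping resamples (Bach, 2008; Meinshausen and Bühlmann, 2010), tuning that shares data between blocks, or several rounds of communication. We have not determined the exact constants for ranked and signed votes. For $b\asymp s^{-1/2}$, the exact exponent also remains open when $N$ lies between $s\log p/\log s$ and $s\log p$, and when $N$ is of order $\sqrt p$ or larger.

## 5. Preliminary Lemmas

We construct a random model with $w\in\{1,2\}$ arms. Assume (5).

**The tree.** Let $G$ have a root $0$, arms
$$
0-(a,1)-\cdots-(a,r+1),\qquad a=1,\dots,w,
$$
and one further vertex $*$ joined to the root. Call $(a,r+1)$ a *tip*. Call $(a,i)$ with $i\le r$ *hidden*, and let $\mathcal H$ be the set of the $wr$ hidden vertices. Let $K$ be the weighted adjacency matrix of $G$, with weight $\rho=\omega/2$ on the arm edges and weight $\mu\in(0,(1-\omega)/2)$ on the edge $\{0,*\}$. The arms form a path, so
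$$
\|K\|\le2\rho+\mu\le\bar\omega:=(1+\omega)/2<1.\tag{6}
$$

**The directions.** Index the coordinates of $(y,x)$ by $0,\dots,p$, and put $M=\lfloor(p-2)/(4rk)\rfloor$. Since $p\ge12rk$, we have $M\ge p/(8rk)$.

Give each hidden vertex $k$ bins, and give each bin $M$ pairs of coordinates from $\{3,\dots,p\}$. All these pairs are disjoint and nonrandom. Independently in each bin, choose one pair $(j,j')$ uniformly, together with two independent uniform signs $\xi,\xi'$. For $u\in\mathcal H$, summing over its $k$ bins, define
$$
v_u=\frac1{\sqrt{2k}}\sum\xi\,(e_j+e_{j'}),\qquad v'_u=\frac1{\sqrt{2k}}\sum\xi'\,(e_j-e_{j'}).
$$
Put $v_0=-e_0$ and $v_*=(wr)^{-1/2}\sum_{u\in\mathcal H}v'_u$.

For the tips, take further independent uniform signs $\eta_a$. If $w=1$, let $v_{(1,r+1)}=\eta_1e_1$. If $w=2$, let
$$
v_{(1,r+1)}=\eta_1\frac{e_1+e_2}{\sqrt2},\qquad v_{(2,r+1)}=\eta_2\frac{e_1-e_2}{\sqrt2}.
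$$

**The model.** The matrix $W$ with columns $v_u$, $u\in G$, has orthonormal columns. We let
$$
(y,x)\sim N(0,\ I-WKW^T),\qquad \chi=\prod_a\eta_a.\tag{7}
$$
The direction $v_*$ is there to keep every coefficient along the chains above $b$, although the chain coefficients themselves decay geometrically.

**Lemma 1.** *There is a nonrandom choice of $\mu$ for which every realization of (7) belongs to $\Theta$ and satisfies $\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S)=0$. If $w=1$, then $\chi\beta_1\ge b$. If $w=2$, then $S\cap\{1,2\}$ equals $\{1\}$ when $\chi=1$ and $\{2\}$ when $\chi=-1$.*

Let $P_0$ be the law of one block under $\beta=0$, $\Sigma=I$, $\sigma=1$, which is a member of $\Theta$. Let $E_\pm$ denote expectation over one block under (7), with the model drawn conditionally on $\chi=\pm1$.

**Lemma 2.** *Every real statistic $T$ of one block, possibly randomized, that is integrable under the models (7) satisfies*
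$$
\tfrac12|E_+T-E_-T|\le B^{-w/2}\sqrt{\operatorname{Var}_0T}.
$$

**Lemma 3.** *If $2t\le N\le p$, then for every $\theta\in\Theta$ the estimator (3) satisfies*
$$
\|E\hat\beta-\beta\|\le\frac{2q^t}{\sqrt{1-\omega}},\qquad E\|\hat\beta\|^2\le V:=\left(\frac{C_2tp}{N}\right)^t.
$$

## 6. Proofs of the Main Results

### 6.1. Proof of Theorem 1

**Step I: votes.** Take $w=2$, and let $\pi(\theta)=E_\theta T_1$. Variable 1 is selected when a $\mathrm{Bin}(d,\pi(\theta))$ count reaches a fixed integer. That integer must lie in $\{1,\dots,d\}$, since otherwise the decision is constant. The selection probability is therefore a continuous, strictly increasing function of $\pi$. Let it equal $1/4$ at $\pi_-$ and $3/4$ at $\pi_+$. Success requires
$$
\pi(\theta)\le\pi_-\ \text{ if }\beta_1=0,\qquad \pi(\theta)\ge\pi_+\ \text{ if }\beta_1\ne0.\tag{8}
$$
The two binomial laws at $\pi_\pm$ are at total variation distance at least $1/2$. Pinsker's inequality, and the bound of the Kullback–Leibler divergence by the chi-square divergence, give
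$$
\frac{d(\pi_+-\pi_-)^2}{\pi_-(1-\pi_-)}\ge\frac12.\tag{9}
$$

We next bound $\operatorname{Var}_0T_1=\pi_0(1-\pi_0)$, where $\pi_0=E_0T_1$. By (8), $\pi_0\le\pi_-$. To bound $1-\pi_0$, consider the two models
$$
\beta=\pm be_1,\qquad \sigma=1,\qquad \Sigma=I+\frac{b^2}{1-b^2}\,e_1e_1^T.
$$
They belong to $\Theta$, because $b\le q/16$ gives $b^2/(1-b^2)\le q\le\omega$. Let $Q$ be the equal mixture of their laws for one block. If $X_{\cdot1}$ is the first column of the design, then
$$
\frac{dQ}{dP_0}=(1-b^2)^{N/2}\cosh(b\,X_{\cdot1}^TY)\ge(1-b^2)^{N/2}.
$$
By (8), $E_Q(1-T_1)\le1-\pi_+\le1-\pi_-$. Hence
$$
\operatorname{Var}_0T_1\le(1-b^2)^{-N/2}\,\pi_-(1-\pi_-).
$$
Lemmas 1 and 2 and (8) now give
$$
(\pi_+-\pi_-)^2\le(E_+T_1-E_-T_1)^2\le4B^{-2}(1-b^2)^{-N/2}\,\pi_-(1-\pi_-).
$$
Combining this with (9) proves the first bound.

**Step II: ranked and signed votes.** Let $Z_1,\dots,Z_d$ be i.i.d. in $\{-1,0,1\}$. We claim that
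$$
P\Big(\sum_iZ_i>0\Big)\ge\frac34\quad\Longrightarrow\quad EZ_1\ge\frac1{4d}.\tag{10}
$$
If $EZ_1\le0$, the sum is stochastically dominated by a symmetric variable, so the hypothesis fails. Otherwise, independently change values $+1$ to $0$ with the probability that makes each $Z_i$ symmetric. Each variable is changed with probability $EZ_1$. Thus $3/4\le1/2+d\,EZ_1$, which proves (10).

For a ranked vote take $w=2$ and $Z=T_1-T_2$. Correct selection forces $\chi(\bar T_1-\bar T_2)>0$. By (10), $\chi E_\theta Z\ge1/(4d)$ for every realization of (7). Since $\operatorname{Var}_0Z\le1$, Lemma 2 gives $1/(4d)\le B^{-1}$.

For a signed vote take $w=1$ and $Z=T_1$. The same argument gives $1/(4d)\le B^{-1/2}$.

**Step III: averages.** Take $w=1$. Success implies $|E_\theta T_1-\beta_1|\le b/4$ on $\Theta$, and $\operatorname{Var}_0T_1\le db^2/16$. Since $\chi\beta_1\ge b$, Lemma 2 yields
$$
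\frac{3b}4\le\frac12(E_+T_1-E_-T_1)\le B^{-1/2}\,\frac{b\sqrt d}{4}.
$$
Thus $d\ge9B$.

The proof used only the models (7) and models with diagonal $\Sigma$. This gives the last assertion of the theorem. ∎

### 6.2. Proof of Theorem 2

The assumption on $t$ gives $1/b\le q^{-t}$ and, by Lemma 3, $\|E\hat\beta-\beta\|\le b/8$.

For the average of $d$ copies of $\hat\beta$, we have $E\|\bar T-\beta\|^2\le b^2/64+V/d$. This is at most $b^2/16$ when $d\ge32V/b^2$, which proves the first bound.

For the vote, $EU_j=(E\hat\beta_j)^2$ is at most $b^2/64$ if $j\notin S$, and at least $49b^2/64$ if $j\in S$. Also $(EU_j^2)^{1/2}=E\hat\beta_j^2\le V$.

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that a polynomial $U$ of degree at most $h$ in jointly Gaussian variables satisfies
$$
(E|U|^\ell)^{1/\ell}\le(\ell-1)^{h/2}(EU^2)^{1/2},\qquad \ell\ge2.
$$
The polynomial $U_j$ has degree at most $4t$. With $R=e\,\ell^{2t}V$, it follows that
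$$
|EU_j^R-EU_j|\le R^{1-\ell}E|U_j|^\ell\le Re^{-\ell}.
$$
Take $\ell=C_3t\log p$. Since $t\le N\le p$ and $1/b\le q^{-t}$,
$$
\log(8R/b^2)\le t\,(2\log C_3+C\log p)\le\ell
$$
when $C_3$ is large enough. The clipping error is then at most $b^2/8$.

Consequently the probability of a vote for $j$ is at most $\frac12+\frac{9b^2}{128R}$ if $j\notin S$, and at least $\frac12+\frac{41b^2}{128R}$ if $j\in S$. Place the threshold midway between these values. By Hoeffding's inequality, each variable is misclassified with probability at most $\exp\{-db^4/(32R^2)\}$. Hence $d\ge64R^2b^{-4}\log p$ gives total error probability at most $1/p$. Substituting $R$, $\ell$ and $V$ proves the second bound. ∎

### 6.3. Proof of Theorem 3

Let $r$ be the largest integer with $b\le c_0q^r$, so that $r=L-O(1)\to\infty$. Put
$$
k=\min\{N,\lfloor c_0^2s_*/r\rfloor\}.\tag{11}
$$
The assumptions give $s_*/r\to\infty$, so $k\ge1$ eventually, and the first two conditions in (5) hold. Also,
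$$
N/k\le\max\{1,\ 2Nr/(c_0^2s_*)\}=o(\log p).\tag{12}
$$
Therefore $12rk^2e^{\nu N/k}\le p^{1-2\epsilon+o(1)}$, and the third condition in (5) holds too. Now
$$
\log B=r\{\log(p/N)-o(\log p)\}-\log N=(1+o(1))L\log(p/N).
$$
Finally, $(1-b^2)^{N/2}\ge e^{-Nb^2}\ge e^{-N/s_*}=p^{-o(1)}$. Theorem 1 gives all four lower bounds.

The smallest $t$ with $16q^t\le b\sqrt{1-\omega}$ is $L+O(1)$. It satisfies $2t\le3L\le N$ eventually, and $\log t=o(\log p)$. Theorem 2 gives the two upper bounds. ∎

### 6.4. Proof of Theorem 4

**Part (a).** Condition 1 gives $|S|\le s_0:=\lfloor b^{-2}/(1-\omega)\rfloor$. Let $\Pi_J$ be the projection onto the design columns in $J$. Select the set that minimizes
$$
F(J)=\|(I-\Pi_J)Y\|^2+23|J|\log p,\qquad |J|\le s_0.
$$

The least singular value of an $N\times l$ standard Gaussian matrix is at least $\sqrt N-\sqrt l-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=\sqrt N/4$ and a union bound. With probability at least $1-p^{-2}$,
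$$
\|Xv\|^2\ge(1-\omega)N\|v\|^2/4\quad\text{for all $2s_0$-sparse } v.
$$

For $J\ne S$, put $m_1=|S\setminus J|$, $m_2=|J\setminus S|$ and $m=m_1+m_2$. At most $p^m$ sets have a given value of $m$. We have $P(\chi^2_l>2l+3u)\le e^{-u}$ (Laurent and Massart, 2000, Lemma 1). Taking $u=3m\log p$ shows that, with probability at least $1-2/(p^2-1)$, both
$$
\|(\Pi_{J\cup S}-\Pi_J)\varepsilon\|^2\quad\text{and}\quad\|(\Pi_{J\cup S}-\Pi_S)\varepsilon\|^2
$$
are at most $11m\log p$ for every $J$. On these events,
$$
\begin{aligned}
F(J)-F(S)&=\|(\Pi_{J\cup S}-\Pi_J)Y\|^2-\|(\Pi_{J\cup S}-\Pi_S)\varepsilon\|^2+23(m_2-m_1)\log p\\
&\ge\tfrac12\|(I-\Pi_J)X\beta\|^2-22m\log p+23(m_2-m_1)\log p\\
&\ge\{\tfrac18(1-\omega)Nb^2-45\log p\}\,m_1+m_2\log p>0.
\end{aligned}
$$
The total failure probability is below $1/4$.

**Part (b).** Take $r=\lceil4A\rceil+2$, and define $k$ by (11). For $C'$ large, $k\ge1$ and the first two conditions in (5) hold. For $c\le1$ small enough and $p$ large, the inequality in (12) gives $e^{\nu N/k}\le p^{\epsilon/2}$. The third condition in (5) follows, and
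$$
B\ge p^{-1/2}\left(\frac{p^{1/2+\epsilon/2}}{C_1r}\right)^r\ge p^{(r-1)/2}\ge p^{2A+1/2}.
$$
Since $(1-b^2)^{N/2}\ge e^{-N/s_*}\ge p^{-c}$, each bound in Theorem 1 exceeds $p^A$. ∎

## 7. Proofs of Lemmas

### 7.1. Proof of Lemma 1

By (6), the covariance matrix in (7) is positive definite. Thus (1) holds with $\sigma>0$ and $\beta^T\Sigma\beta+\sigma^2=\operatorname{Var}y=1$. Deleting the root from $G$ leaves $w$ paths and an isolated vertex, so $\|\Sigma-I\|\le2\rho=\omega$. Moreover,
$$
\operatorname{Cov}(x,y)=\rho\sum_av_{(a,1)}+\mu v_*.
$$
Define
$$
h_i=q^i\,\frac{1-q^{2(r+2-i)}}{1-q^{2(r+2)}},\qquad 0\le i\le r+2.
$$
Then $h_0=1$ and $h_{r+2}=0$. Since $\rho=q/(1+q^2)$, we also have $h_i=\rho(h_{i-1}+h_{i+1})$ for $1\le i\le r+1$. The solution of $\Sigma\beta=\operatorname{Cov}(x,y)$ is therefore
$$
\beta=\sum_{a=1}^w\sum_{i=1}^{r+1}h_i\,v_{(a,i)}+\mu v_*.
$$

**The candidates.** We have $h_{r+1}\ge(1-q^2)q^{r+1}\ge b$. If $w=1$, then $\beta_1=\eta_1h_{r+1}$. If $w=2$, then
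$$
\beta_1=\frac{\eta_1+\eta_2}{\sqrt2}\,h_{r+1},\qquad\beta_2=\frac{\eta_1-\eta_2}{\sqrt2}\,h_{r+1}.
$$
This proves the assertions about variables 1 and 2.

**The other coefficients.** These vanish outside the chosen pairs, so $|S|\le2wrk+1\le s$. On a chosen pair of vertex $(a,i)$, their magnitudes are $|h_i\pm\mu'|/\sqrt{2k}$, where $\mu'=\mu/\sqrt{wr}$.

Put $z=(1-\omega)/(2\sqrt{wr})$. Since $h_{i+1}\le qh_i$, the interval $(qz,z)$ contains at most one $h_i$. One of its two open halves therefore contains none. Choose $\mu'$ as the midpoint of that half. Then $\mu<(1-\omega)/2$, and $|h_i-\mu'|\ge(1-q)z/4$ for all $i$. Each coefficient on a chosen pair has magnitude at least
$$
\frac{(1-q)(1-\omega)}{16\sqrt{rk}}\ge b.
$$
Hence the model belongs to $\Theta$.

**Irrepresentability.** Put $g=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S)$. A null variable is independent of all other variables, unless $w=2$ and it is one of the two candidates. Suppose $\chi=1$, so that this candidate is variable 2. The case $\chi=-1$ is symmetric.

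There is a signed permutation of the coordinates that exchanges $v_{(1,i)}$ with $v_{(2,i)}$, exchanges $v'_{(1,i)}$ with $v'_{(2,i)}$, fixes $e_1$ and negates $e_2$. It is obtained by matching the chosen pairs of the two arms bin by bin. It preserves $\Sigma$ and $\beta$, and hence preserves $g$. Thus $g_2=-g_2$, and $g_{S^c}=0$. ∎

### 7.2. Proof of Lemma 2

Let $\Lambda_\theta$ be the likelihood ratio of one block with respect to $P_0$. Put $f=E[\chi\Lambda_\theta]$, where the expectation is over the random model. Then $E_0f=0$ and $\frac12(E_+T-E_-T)=E_0[Tf]$. By the Cauchy–Schwarz inequality, it suffices to prove
$$
E_0f^2\le B^{-w}.
$$

**Step I: overlaps.** For symmetric matrices $\Delta,\tilde\Delta$ of norm less than one, Gaussian integration shows that the likelihood ratios of $N(0,I-\Delta)^{\otimes N}$ and $N(0,I-\tilde\Delta)^{\otimes N}$ have inner product $\det(I-\Delta\tilde\Delta)^{-N/2}$ in $L^2(P_0)$.

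Take an independent copy of the model, marked by tildes, and put $D=W^T\tilde W$. This matrix is diagonal. Indeed, different hidden vertices use disjoint coordinates, and on every pair the vectors $e_j+e_{j'}$ and $e_j-e_{j'}$ are orthogonal. Hence
$$
E_0f^2=E\big[\chi\tilde\chi\,\det(I-(KD)^2)^{-N/2}\big].\tag{13}
$$

Call a bin *shared* if both copies choose the same pair in it. Let $H_u$ be the number of shared bins of $u\in\mathcal H$. The $H_u$ are independent $\mathrm{Bin}(k,1/M)$ variables. The diagonal entries of $D$ are
$$
D_0=1,\qquad D_{(a,r+1)}=\eta_a\tilde\eta_a,\qquad
D_u=\frac1k\sum_{\text{shared bins of }u}\xi\tilde\xi,\qquad
D_*=\frac1{wrk}\sum_{\text{all shared bins}}\xi'\tilde\xi'.
$$
Given the chosen pairs, all entries other than $D_0$ are independent and symmetric. For $u\in\mathcal H$,
$$
|D_u|\le H_u/k,\qquad E[D_u^2\mid\text{pairs}]=H_u/k^2.\tag{14}
$$

**Step II: every arm edge must occur.** For $z\in[0,1]^{E(G)}$, let $K_z$ have edge weights $K_e\sqrt{z_e}$. Since $K$ has nonnegative entries, $\|K_z\|\le\|K\|\le\bar\omega$. Define
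$$
\Phi(z)=\det(I-K_z^2)^{-N/2}=\exp\Big\{\frac N2\sum_{m\ge1}\frac{\operatorname{tr}K_z^{2m}}m\Big\}.
$$
A closed walk in a tree crosses each edge $e$ equally often in both directions, say $n_e$ times. Its contribution to the trace is $\prod_eK_e^{2n_e}z_e^{n_e}$. Thus
$$
\Phi(z)=\sum_{\mathbf n}c_{\mathbf n}\prod_ez_e^{n_e},\qquad c_{\mathbf n}\ge0,
$$
and the series converges absolutely on $[-1,1]^{E(G)}$.

The same walk enters each vertex $u$ exactly $\sum_{e\ni u}n_e$ times. Expanding $\operatorname{tr}(KD)^{2m}$ therefore shows that the determinant factor in (13) equals this series at $z_e=D_uD_{u'}$, for $e=\{u,u'\}$.

Now $\chi\tilde\chi$ is the product of the entries of $D$ at the tips. By conditional symmetry, a term of the series contributes to (13) only if two conditions hold:

- $n_e$ is odd on the last edge of each arm;
- $n_e+n_{e'}$ is even for the two edges $e,e'$ at each hidden vertex.

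Proceeding from the tips to the root, we find that $n_e$ is odd on every arm edge. In particular, $n_e\ge1$ there.

Put $a_e=|D_uD_{u'}|$ and $\bar a_e=\max\{a_e,1/N\}\le1$. On an arm edge, $n_e\ge1$ implies $a_e^{n_e}\le Na_e\,\bar a_e^{\,n_e}$. There are $w(r+1)$ arm edges, and the product of $a_e$ over them is $\prod_{u\in\mathcal H}D_u^2$. Since $c_{\mathbf n}\ge0$, we obtain
$$
E_0f^2\le N^{w(r+1)}\,E\Big[\Phi(\bar a)\prod_{u\in\mathcal H}D_u^2\Big].\tag{15}
$$

**Step III: summation.** We have $K_e^2\le1/4$ and $1-\bar\omega^2\ge(1-\omega)/2$. Therefore
$$
\log\Phi(\bar a)\le\frac{N\operatorname{tr}K_{\bar a}^2}{2(1-\bar\omega^2)}\le\frac{N}{2(1-\omega)}\sum_e\bar a_e.
$$
The tree has at most $3wr$ edges. Each arm edge has a hidden endpoint, each hidden vertex lies on two edges, and $|D_*|\le\sum_uH_u/k$. By (14), $\sum_ea_e\le3\sum_uH_u/k$. With $\lambda=\nu N/k$, this gives
$$
\Phi(\bar a)\le\prod_{u\in\mathcal H}e^{\nu+\lambda H_u}.
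$$
The right side depends only on the chosen pairs. Conditioning on them in (15) and using (14), we get
$$
E_0f^2\le N^{w(r+1)}\Big(\frac{e^\nu}{k^2}\,E[He^{\lambda H}]\Big)^{wr},\qquad H\sim\mathrm{Bin}(k,1/M).
$$
By (5), $\zeta:=ke^\lambda/M\le8rk^2e^\lambda/p\le1$. Hence
$$
E[He^{\lambda H}]=\zeta\Big(1+\frac{e^\lambda-1}{M}\Big)^{k-1}\le\zeta e^\zeta\le\frac{8e\,rk^2e^\lambda}{p}.
$$
It follows that
$$
E_0f^2\le N^{w(r+1)}\Big(\frac{C_1re^\lambda}{p}\Big)^{wr}=B^{-w}.\qquad∎
$$

### 7.3. Proof of Lemma 3

Put $\delta_i=\hat\beta^{(i)}-\beta$. Given $\delta_{i-1}$, the vector $\lambda_i(\delta_{i-1}-\delta_i)$ is the mean of $N_0$ independent copies of $x(x^T\delta_{i-1}-\varepsilon)$. Their expectation is $\Sigma\delta_{i-1}$, so
$$
E\delta_t=-\prod_{i=1}^t(I-\Sigma/\lambda_i)\,\beta.
$$
Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. For $|z-1|\le\omega$,
$$
\Big|\prod_{i=1}^t(1-z/\lambda_i)\Big|=\frac{|\mathsf T_t((z-1)/\omega)|}{\mathsf T_t(1/\omega)}\le\frac2{q^t+q^{-t}}\le2q^t.
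$$
Since $\|\beta\|^2\le1/(1-\omega)$, the bias bound follows.

For fixed $\delta$, the Cauchy–Schwarz inequality and Gaussian fourth moments give
$$
E\|x(x^T\delta-\varepsilon)\|^2\le3\operatorname{tr}(\Sigma)\,(\delta^T\Sigma\delta+\sigma^2)\le12p(1+\|\delta\|^2).
$$
Also $\lambda_i\ge1-\omega$, $\|I-\Sigma/\lambda_i\|\le2/(1-\omega)$ and $N_0\le p$. Therefore
$$
1+E\|\delta_i\|^2\le\frac{16p}{(1-\omega)^2N_0}\,\big(1+E\|\delta_{i-1}\|^2\big).
$$
Iterate this inequality, and use $N_0\ge N/(4t)$ and $\|\hat\beta\|^2\le2\|\delta_t\|^2+2\|\beta\|^2$. ∎

## References

Amiraz, C., Krauthgamer, R. and Nadler, B. (2024). Recovery guarantees for distributed-OMP. *AISTATS*.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS* 28.

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46, 1352–1382.

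Bradic, J. (2013). Randomized maximum-contrast selection: subagging for large-scale regression. arXiv:1306.3494.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30, 927–961.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Chen, X. and Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. *Statist. Sinica* 24, 1655–1684.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

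Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 1510–1533.

Fonseca, R. and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31; arXiv:1805.01626.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. Ser. B* 72, 417–473.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2241–2259.

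Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Wang, X., Peng, P. and Dunson, D. B. (2014). Median selection subset aggregation for parallel inference. *NeurIPS* 27.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 243–255.
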